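\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A short proof of the central limit theorem for\\ Chatterjee's rank correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin and Han proved that Chatterjee's rank correlation and the multivariate coefficient of Azadkia and Chatterjee are asymptotically normal under every continuous distribution for which the response is not a function of the covariate. We give a short proof that covers both coefficients and all dimensions at once. It consists of (a) a count of the terms affected by deleting two observations, which is enough for Stein's method, and (b) a single covariance, which bounds the variance from below. No H\'ajek representation, empirical process, nearest-neighbor central limit theorem, or limiting variance is needed. The proof also gives the rate $n^{-1/2}$ in Wasserstein distance, uniformly over distributions whose dependence measure stays away from one.
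\end{abstract}

\section{Introduction}

Consider a random pair $(X,Y)$ in $\R^d\times\R$. Its distribution function $F_{X,Y}$ is assumed continuous in all that follows, so $X$ has no atoms and the distribution function $F_Y$ of $Y$ is continuous. The dependence measure of \citet{DSS} is
\begin{equation}\label{eq:xi}
\xi:=\frac{\int\Var[\P(Y\ge t\mid X)]\dd F_Y(t)}{\int\Var[\ind(Y\ge t)]\dd F_Y(t)}.
\end{equation}
It ranges from $0$, which characterizes independence, to $1$, which characterizes $Y$ being a measurable function of $X$.

Given an i.i.d.\ sample $(X_1,Y_1),\dots,(X_n,Y_n)$, put $R_i:=\sum_{m=1}^n\ind(Y_m\le Y_i)$. Write $N_1(i)$ for the index of the Euclidean nearest neighbor of $X_i$ among the other sample points. As in \citet{AC}, ties in distance are broken uniformly at random. When $d=1$, write $\overline N_1(i)$ for the index of the next point to the right of $X_i$, or for $i$ itself if there is none. With $\wedge$ denoting the minimum, the estimators of $\xi$ due to \citet{AC} and \citet{C21} are
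\begin{align}
\xi_n&:=\frac{6}{n^2-1}\sum_{i=1}^n R_i\wedge R_{N_1(i)}-\frac{2n+1}{n-1} &&(d\ge1),\label{eq:xin}\\
\overline\xi_n&:=1-\frac{3}{n^2-1}\sum_{i=1}^n\big|R_{\overline N_1(i)}-R_i\big| &&(d=1).\label{eq:barxin}
\end{align}
Our purpose is to give a short proof of the following result, which is Theorem 1.1 of \citet{LH}.

\begin{theorem}[Asymptotic normality]\label{thm:main}
Let $F_{X,Y}$ be fixed and continuous, and suppose that $Y$ is not almost surely equal to a measurable function of $X$. Then, in distribution,
\[
\frac{\xi_n-\E[\xi_n]}{\sqrt{\Var[\xi_n]}}\longrightarrow N(0,1)
\qquad\text{and, if $d=1$,}\qquad
\frac{\overline\xi_n-\E[\overline\xi_n]}{\sqrt{\Var[\overline\xi_n]}}\longrightarrow N(0,1).
\]
\end{theorem}

The proof gives an error bound with no further work. For a random variable $W$ with positive finite variance, let $\delta(W)$ be the Wasserstein distance between $(W-\E[W])/\sqrt{\Var[W]}$ and $N(0,1)$, that is, the supremum of the differences of expectations over $1$-Lipschitz test functions. Set
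\[
v:=\E\big[\Var[F_Y(Y)\mid X]\big].
\]

\begin{proposition}[Rate of convergence]\label{prop:rate}
For each $v_0>0$ there are constants $C$ and $n_0$, depending only on $d$ and $v_0$, with the following property. If $F_{X,Y}$ is continuous, $v\ge v_0$ and $n\ge n_0$, then $\Var[\xi_n]>0$ and $\delta(\xi_n)\le Cn^{-1/2}$. When $d=1$, the same is true of $\overline\xi_n$.
\end{proposition}

\begin{remark}
Let $Y$ and $\widetilde Y$ be conditionally i.i.d.\ given $X$. The denominator in \eqref{eq:xi} is $1/6$, so the law of total variance gives
\[
1-\xi=6\int\P(\widetilde Y<t\le Y)\dd F_Y(t)=3\,\E\big|F_Y(Y)-F_Y(\widetilde Y)\big|\le3\sqrt{2v}.
\]
Proposition~\ref{prop:rate} is therefore uniform over $\{\xi\le1-\varepsilon\}$ for each $\varepsilon>0$. In particular, the distribution may change with $n$ within this class.
\end{remark}

\begin{remark}
\citet{LH} also study the limit of $n\Var[\xi_n]$ and estimate it consistently. Those separate results are neither used nor reproved here. Beyond elementary probability, the only fact we quote is the textbook bound on the solution of Stein's equation, stated in \eqref{eq:stein}.
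\end{remark}

\subsection{Related literature}

Under independence, asymptotic normality is due to \citet{C21} for $\overline\xi_n$, and to \citet{DGS} and \citet{SDH} for $\xi_n$. \citet{ADN} gave a Wasserstein bound for $\overline\xi_n$ that is informative for smooth alternatives with $\xi\to0$. For a fixed dependent pair, the closest works are the following.

\begin{enumerate}[itemsep=0pt,label=(\arabic*)]
\item \citet{LH} replace the ranks by a H\'ajek representation, which they justify through nine lemmas and an expansion into twenty-two variance and covariance terms. They then adapt the nearest-neighbor central limit theorem of \citet{C08}. Their variance lower bound rests on the same expansion.
\item \citet{K} treats $\overline\xi_n$, and allows discontinuous distributions, which we do not. His proof establishes weak convergence of an empirical process of concomitants and extends it to V-processes with kernels of bounded Hardy--Krause variation.
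\item \citet{CGP} use martingale methods to study rank estimators with a scalar covariate, including Chatterjee's.
\item \citet{GHL} build on (1). Under density assumptions they obtain a closed form for the limiting variance of $\xi_n$ and a central limit theorem for the conditional coefficient.
\end{enumerate}

The tools below have the following origins.

\begin{enumerate}[itemsep=0pt,label=(\arabic*),start=5]
\item Theorem~\ref{thm:stein} is a variant of Theorems 2.2 and 2.5 of \citet{C08}, and follows his plan of bounding the variance of an auxiliary variable $T$ by the inequality of \citet{ES}. The martingale covariance formula has been combined with Stein's method by \citet{Dung}, \citet{Dob} and \citet{SZ}, among others. Normal approximation through second differences is developed in \citet{LPS} and \citet{LRP}. Inequality \eqref{eq:bdg} is the quadratic case of a lemma of \citet{BDG}.
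\item Lemma~\ref{lem:degree} is the cone argument of \citet{Stone}. The cyclic convention for right neighbors appears in \citet{GGKL}, and the expansion of ranks into indicators appears in both (1) and (2). Bounding a variance by a low-order projection is a classical use of the decomposition of \citet{H}.
\end{enumerate}

What this paper adds is the observation that a second-difference bound applies directly to the rank statistic, together with a finite-sample variance bound that needs no approximation of $X_{N_1(i)}$ by $X_i$.

\subsection{Proof sketch}

We first put the two coefficients in a common form. Let $n\ge4$ and $[n]:=\{1,\dots,n\}$. To break ties, take independent uniform variables $\omega_{ij}$, independent of the data. The vectors $Z_j:=(X_j,Y_j,\omega_{1j},\dots,\omega_{nj})$ are then i.i.d. Each index $i$ \emph{lists} the indices $j\ne i$ in increasing lexicographic order of
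\[
\big(\|X_j-X_i\|,\ \omega_{ij}\big)\quad\text{(Euclidean rule)}
\qquad\text{or}\qquad
\big(\ind(X_j<X_i),\ X_j\big)\quad\text{(cyclic rule, $d=1$)}.
\]
The cyclic rule moves to the right from $X_i$ and wraps around after the largest point. All the statements below hold for either rule.

For $i\in A\subset[n]$ with $|A|\ge2$, let $N_A(i)$ be the first member of $A$ on the list of $i$, and write $N:=N_{[n]}$. Define
\begin{equation}\label{eq:S}
S_A:=\frac1n\sum_{i,m\in A}\ind\big(Y_m\le Y_i\wedge Y_{N_A(i)}\big),
\qquad
S:=S_{[n]}=\frac1n\sum_{i=1}^nR_i\wedge R_{N(i)}.
\end{equation}
Note that $S_A$ depends only on $(Z_i)_{i\in A}$. Under the Euclidean rule, $\xi_n$ is an affine function of $S$. Under the cyclic rule, so is $\overline\xi_n$, apart from one boundary term.

Theorems for locally dependent sums do not apply to $S$, because any two observations can interact through the ranks. Most of these interactions, however, have size $O(1/n)$. It is enough that the \emph{sum} of the interactions of each observation be bounded.

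\begin{theorem}[Normal approximation]\label{thm:stein}
Let $Z_1,\dots,Z_n$ be any independent random elements. For $A\subset[n]$ with $|A|\ge n-2$, let $S_A$ be any bounded measurable function of $(Z_i)_{i\in A}$. Write $S:=S_{[n]}$, $S^j:=S_{[n]\setminus\{j\}}$, $S^{jk}:=S_{[n]\setminus\{j,k\}}$, and
\[
\Delta_{jk}:=S-S^j-S^k+S^{jk},\qquad\text{so that}\quad\Delta_{jj}=S-S^j.
\]
Suppose that $\Var[S]>0$ and that, for a constant $K$,
\begin{equation}\label{eq:K}
\max_{j}\sum_{k=1}^n|\Delta_{jk}|\le K\quad\text{almost surely}.
\end{equation}
Then $\delta(S)\le7nK^3/\Var[S]^{3/2}$.
\end{theorem}

It remains to check \eqref{eq:K} for \eqref{eq:S} and to show that $\Var[S]$ grows linearly. Both steps use just one geometric fact.

\begin{lemma}\label{lem:degree}
There is a constant $\kappa$, depending only on $d$, such that the following holds almost surely. Whenever $j\in A\subset[n]$, at most $\kappa$ indices $i\in A$ have $j$ among the first two members of $A$ on their lists.
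\end{lemma}

\begin{proposition}[Second differences]\label{prop:diff}
The variables \eqref{eq:S} satisfy \eqref{eq:K} with $K=8(\kappa+2)$.
\end{proposition}

\begin{proposition}[Variance lower bound]\label{prop:var}
Suppose that $v>0$ and put $\theta:=ve^{-2\kappa/v}$. If $n\theta\ge6(\kappa+1)$, then the statistic $S$ in \eqref{eq:S} satisfies $\Var[S]\ge n\theta^2/8$.
\end{proposition}

Proposition~\ref{prop:diff} holds because only four indices matter to each indicator in \eqref{eq:S}. For Proposition~\ref{prop:var}, we correlate $S$ with the sum of the products of neighboring regression residuals. Up to a bounded error, every term of this covariance is nonnegative, so there is no cancellation to track.

\section{Proof of the main results}

\paragraph{Notation.} Indices range over $[n]$ unless stated otherwise, and $\|W\|_2:=\E[W^2]^{1/2}$. Lemmas~\ref{lem:degree} and~\ref{lem:mark} are proved in Appendix~\ref{sec:lemmas}.

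\begin{proof}[Proof of Theorem~\ref{thm:main} and Proposition~\ref{prop:rate}]
Let $v\ge v_0$. Since $\theta$ increases with $v$, Theorem~\ref{thm:stein} and Propositions~\ref{prop:diff} and~\ref{prop:var} give
\[
\Var[S]\ge n/C\quad\text{and}\quad\delta(S)\le Cn^{-1/2}\qquad(n\ge n_0),
\]
with $C$ and $n_0$ depending only on $d$ and $v_0$. Under the Euclidean rule, $\delta(\xi_n)=\delta(S)$ by \eqref{eq:xin}.

Under the cyclic rule $N$ is a permutation, so $\sum_i|R_{N(i)}-R_i|=n(n+1)-2nS$. Moreover, $N$ agrees with $\overline N_1$ except at the largest $X_i$. Hence \eqref{eq:barxin} becomes
\[
\overline\xi_n=\frac{6n}{n^2-1}(S+Q)-\frac{2n+1}{n-1},\qquad\text{where }0\le Q\le\frac12.
\]
Once $\Var[S]\ge1$, the variable $S+Q$ has positive variance. By the triangle inequality, the standardized versions of $S$ and $S+Q$ then differ in $L^2$ by at most $2\sqrt{\Var[Q]/\Var[S]}$. Thus $\delta(\overline\xi_n)\le\delta(S)+\Var[S]^{-1/2}$, and Proposition~\ref{prop:rate} follows.

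If $v=0$, then $F_Y(Y)$ is almost surely a measurable function of $X$. So is $Y$, since $Y=F_Y^{-1}(F_Y(Y))$ almost surely for the quantile function $F_Y^{-1}$. The hypothesis of Theorem~\ref{thm:main} therefore gives $v>0$, and the theorem follows because Wasserstein convergence implies convergence in distribution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stein}]
Applying one affine map to all the $S_A$ and rescaling $K$, we may assume that $\E[S]=0$ and $\Var[S]=1$.

Let $\E_k$ be conditional expectation given $Z_1,\dots,Z_k$, with $\E_0=\E$, and put $P_k:=\E_k-\E_{k-1}$. On square-integrable functions of $Z_1,\dots,Z_n$, the $P_k$ are mutually orthogonal projections with $\sum_kP_kG=G-\E[G]$. By independence, $P_k$ annihilates every function that does not involve $Z_k$. So if $H^k$ does not involve $Z_k$ for each $k$, then
\begin{equation}\label{eq:cov}
\Cov[G,H]=\sum_k\E\big[(P_kG)(H-H^k)\big],
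\end{equation}
and we have the Efron--Stein inequality
\begin{equation}\label{eq:ES}
\Var[H]=\sum_k\|P_k(H-H^k)\|_2^2\le\sum_k\|H-H^k\|_2^2.
\end{equation}
Assumption \eqref{eq:K} gives
\begin{equation}\label{eq:first}
|S-S^k|\le K,\qquad|P_kS|=|P_k\Delta_{kk}|\le2K,\qquad|S^j-S^{jk}|=|\Delta_{kk}-\Delta_{kj}|\le K.
\end{equation}
In particular, $1\le nK^2$ by \eqref{eq:ES}.

\medskip
{\bf Step I.} Reduction to the variance of $T:=\sum_k(P_kS)(S-S^k)$.

Let $h$ be $1$-Lipschitz and let $\zeta\sim N(0,1)$. By \citet[Lemma 2.4]{CGS}, there is a function $f$ such that
\begin{equation}\label{eq:stein}
f'(w)-wf(w)=h(w)-\E[h(\zeta)],\qquad|f'|\le1,\qquad f'\text{ is $2$-Lipschitz}.
\end{equation}
Identity \eqref{eq:cov} shows that $\E[T]=1$ and that $\E[Sf(S)]=\sum_k\E[(P_kS)(f(S)-f(S^k))]$. By Taylor's formula, $f(S)-f(S^k)$ is within $K^2$ of $f'(S)(S-S^k)$. Hence $|\E[Sf(S)]-\E[Tf'(S)]|\le2nK^3$, and \eqref{eq:stein} yields
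\begin{equation}\label{eq:step1}
\delta(S)\le\E|T-1|+2nK^3\le\sqrt{\Var[T]}+2nK^3.
\end{equation}

\medskip
{\bf Step II.} $\Var[T]\le25nK^4$.

Fix $j$. The variable $T^j:=\sum_k(P_kS^j)(S^j-S^{jk})$ does not involve $Z_j$. Since $P_k(S-S^j)=P_k\Delta_{jk}$,
\[
T-T^j=\sum_k(P_kS)\Delta_{jk}+\sum_k(P_k\Delta_{jk})(S^j-S^{jk}).
\]
Put $a_k:=|\Delta_{jk}|$, so that $\sum_ka_k\le K$. By \eqref{eq:first},
\[
|T-T^j|\le2K^2+K\sum_k\E_ka_k+K\sum_k\E_{k-1}a_k.
\]
The tower property gives
\begin{equation}\label{eq:bdg}
\Big\|\sum_k\E_ka_k\Big\|_2^2\le2\sum_{k\le\ell}\E\big[(\E_ka_k)(\E_\ell a_\ell)\big]
=2\sum_{k\le\ell}\E\big[(\E_ka_k)\,a_\ell\big]\le2K\sum_k\E[a_k]\le2K^2,
\end{equation}
and the same bound holds for $\sum_k\E_{k-1}a_k$. Thus $\|T-T^j\|_2\le(2+2\sqrt2)K^2\le5K^2$, and \eqref{eq:ES} completes Step II.

\medskip
Now \eqref{eq:step1} and $1\le nK^2$ give $\delta(S)\le5\sqrt nK^2+2nK^3\le7nK^3$.
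\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:diff}]
Regard the $(i,m)$ summand of $S_A$ as zero when $\{i,m\}\not\subset A$. Let $B_{im}$ consist of $i$, $m$, and the first two indices on the list of $i$. If $k\notin B_{im}$, deleting $k$ leaves this summand unchanged, whether or not one other index has already been deleted. So the summand contributes to $\Delta_{jk}$ only if both $j$ and $k$ lie in $B_{im}$, and then it contributes at most $2/n$ in absolute value.

Fix $j$. By Lemma~\ref{lem:degree}, at most $(\kappa+2)n$ pairs $(i,m)$ have $j\in B_{im}$, and each of them allows at most four values of $k$. Hence $\sum_k|\Delta_{jk}|\le8(\kappa+2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:var}]
Replacing each $Y_i$ by $F_Y(Y_i)$ almost surely preserves the ranks, so we may take $Y$ uniform on $[0,1]$. Define
\[
\eta_i:=Y_i-\E[Y_i\mid X_i],\qquad V:=\sum_j\eta_j\eta_{N(j)},\qquad c(x,t):=\Cov[Y,\ind(Y\ge t)\mid X=x].
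\]
We have $0\le c\le1$, since $c$ is the covariance of two nondecreasing $[0,1]$-valued functions of $Y$. Also $\int_0^1c(x,t)\dd t=\Var[Y\mid X=x]$, so $\E[c(X_1,Y_2)]=v$.

Let $\mathcal X$ be the $\sigma$-field generated by all the $X_i$ and $\omega_{ij}$. Given $\mathcal X$, the edges $e_j:=\{j,N(j)\}$ are fixed and the $Y_i$ are independent. The $\eta_i$ are conditionally centered and bounded by $1$, and no edge occurs more than twice. Therefore
\begin{equation}\label{eq:V}
\E[V]=0\qquad\text{and}\qquad\E[V^2]\le2n.
\end{equation}
Next, expand
\[
\E[SV\mid\mathcal X]=\frac1n\sum_{i,m,j}\E\big[\ind(Y_i\ge Y_m)\,\ind(Y_{N(i)}\ge Y_m)\,\eta_j\eta_{N(j)}\bigm|\mathcal X\big].
\]
A term vanishes unless $e_j\subset e_i\cup\{m\}$, since otherwise it contains an independent centered factor. The remaining terms are of two kinds.
\begin{enumerate}[itemsep=0pt,label=(\roman*)]
\item If $m\in e_j$, the other element of $e_j$ lies in $e_i$. By Lemma~\ref{lem:degree} there are at most $2n(\kappa+1)$ such terms, and each is at least $-1$.
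\item If $m\notin e_j$, then $e_j=e_i$. Conditioning further on $Y_m$ shows that the term equals $\E[c(X_i,Y_m)\,c(X_{N(i)},Y_m)\mid\mathcal X]$, which is nonnegative.
\end{enumerate}
Keeping only the terms with $j=i$ in (ii), we obtain
\begin{equation}\label{eq:SV}
\E[SV]\ge\frac1n\sum_m\E\Big[\sum_{i:\,m\notin e_i}c(X_i,Y_m)\,c(X_{N(i)},Y_m)\Big]-2(\kappa+1).
\end{equation}
The next lemma bounds these expectations without any regularity of $c$.

\begin{lemma}\label{lem:mark}
Let $c$ be a measurable $[0,1]$-valued function with $\E[c(X_1,Y_2)]=v$, and suppose that $(n-1)v\ge2\kappa$. Then, for each $m$,
\[
\E\Big[\sum_{i:\,m\notin e_i}c(X_i,Y_m)\,c(X_{N(i)},Y_m)\Big]\ge(n-1)ve^{-2\kappa/v}-\kappa.
\]
\end{lemma}

Since $\theta\le v\le1$, the assumption $n\theta\ge6(\kappa+1)$ implies $(n-1)v\ge2\kappa$. Lemma~\ref{lem:mark} and \eqref{eq:SV} then give
\[
\E[SV]\ge(n-1)\theta-3\kappa-2\ge n\theta/2.
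\]
By \eqref{eq:V} and the Cauchy--Schwarz inequality, $\Var[S]\ge(n\theta/2)^2/(2n)=n\theta^2/8$.
\end{proof}

\appendix
\section{Proofs of the lemmas}\label{sec:lemmas}

\subsection{Proof of Lemma~\ref{lem:degree}}

\begin{proof}
The $X_i$ are almost surely distinct. Under the cyclic rule, only the two cyclic predecessors of $j$ in $A$ qualify.

For the Euclidean rule, use compactness of the unit sphere to cover $\R^d\setminus\{0\}$ by $\gamma_d$ cones, in each of which any two vectors make an angle less than $\pi/3$. If $x$ and $y$ lie in one cone and $\|x\|\le\|y\|$, then
\[
\|x-y\|^2<\|x\|^2+\|y\|^2-\|x\|\|y\|\le\|y\|^2.
\]
Suppose that three of the vectors $X_i-X_j$, $i\in A\setminus\{j\}$, lie in one cone. The index of a longest one then lists the other two indices before $j$. So each cone contains at most two qualifying indices, and $\kappa:=2\gamma_d$ serves for both rules.
\end{proof}

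\subsection{Proof of Lemma~\ref{lem:mark}}

\begin{proof}
Take new independent uniform variables $U_i$ on $[0,1]$, and let
\[
M:=\{i\ne m:\ U_i\le c(X_i,Y_m)\},\qquad\mu:=\E|M|=(n-1)v.
\]
The expectation to be bounded is the expected number of $i\in M$ with $N(i)\in M$.

Say that $j\notin M$ \emph{captures} $i\in M$ if $N_{M\cup\{j\}}(i)=j$. If no index captures $i$, then $N(i)\in M$. By Lemma~\ref{lem:degree}, each $j$ captures at most $\kappa$ indices.

Condition on $Y_m$, $M$ and $(Z_i)_{i\in M}$. The $Z_j$ with $j\notin M\cup\{m\}$ are then i.i.d., and whether $j$ captures a given $i$ is the same function of $Z_j$ for each such $j$. Let $q_i$ be the conditional probability of this event, with $q_i:=0$ if there is no such $j$. Then $\sum_{i\in M}q_i\le\kappa$, and $i$ escapes all these $j$ with conditional probability at least $(1-q_i)^{n-1}$. The index $m$ captures at most $\kappa$ more indices. The expectation is therefore at least
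\[
\E\Big[\sum_{i\in M}(1-q_i)^{n-1}\Big]-\kappa\ \ge\ \mu\Big(1-\frac\kappa\mu\Big)^{n-1}-\kappa\ \ge\ \mu e^{-2\kappa/v}-\kappa.
\]
The first step is Jensen's inequality for the convex decreasing function $q\mapsto(1-q)^{n-1}$ on $[0,1]$, under the averaging $\mu^{-1}\E[\sum_{i\in M}(\cdot)]$. The second uses $1-x\ge e^{-2x}$ for $0\le x\le1/2$.
\end{proof}

\end{document}
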